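\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Hb}{\bar H}
\newcommand{\Ave}{\mathrm{AveSubopt}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\clip}{\mathrm{clip}}
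\newcommand{\alg}{\textnormal{PRICE}}

\title{Distributionally Robust Off-Dynamics Reinforcement Learning\\ without Feature Coverage: Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider off-dynamics reinforcement learning in $d$-rectangular linear distributionally robust Markov decision processes with total variation radius $\rho$, horizon $H$ and $K$ episodes. Write $L=\min\{H,1/\rho\}$. The best known average suboptimality, $\tO(dHL/\sqrt K)$, was obtained by assuming that every policy excites every feature direction. We remove this assumption. Our polynomial-time algorithm, \alg, satisfies an oracle inequality on every instance with a fail state. In particular it attains $\tO(L^2\sqrt{dC/K})$ up to a lower-order term, where $C$ bounds an identifiability coefficient of the optimal policy. This coefficient equals one for one-hot features, and it can be a constant when the feature covariance of the optimal policy is singular. We prove a lower bound that matches the rate in $d$, $L$, $C$ and $K$. We also determine the cost of not knowing $C$: regret $B$ on easy instances forces average suboptimality of order $dL^4C/B$ on harder ones, and \alg\ attains this trade-off. Under the earlier coverage assumption the same algorithm achieves $\tO(\sqrt d\,L^2/\sqrt K)$, a gain of $\sqrt d\,H/L$.
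\end{abstract}

\section{Introduction}\label{sec:intro}

A policy trained in a simulator is often deployed in an environment with different dynamics. Distributionally robust Markov decision processes (DRMDPs) \citep{iyengar,nilim} address this by scoring a policy under the worst transition kernel near the training kernel. For large state spaces, a standard model is the $d$-rectangular linear DRMDP \citep{ma,blanchet}. Its nominal kernel mixes $d$ unknown factor distributions with known weights $\phi(s,a)$, and the adversary perturbs each factor separately.

\citet{liuxu_a} began the study of online learning in this model. \citet{source} then proved the best known bound on the average suboptimality,
\begin{equation}\label{eq:old}
\tO\Big(\frac{dHL+H^{3/2}}{\sqrt K}+\frac{d^{15}H^{13}}K\Big),\qquad L=\min\{H,1/\rho\}.
\end{equation}
Both works assume that, for a constant $c>0$,
\begin{equation}\label{eq:cov}
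\E_\pi\big[\phi(s_h,a_h)\phi(s_h,a_h)^\top\big]\succeq (c/d)\,\Id\qquad\text{for every policy $\pi$ and every step $h$.}
\end{equation}
Under \eqref{eq:cov} the learner has no need to explore, since all policies gather informative data. The condition fails for tabular features as soon as there are two actions. Even imposing it on the optimal policy alone would exclude every problem in which that policy avoids some factor. \citet{source} ask whether \eqref{eq:cov} can be relaxed. We take up the following questions.
\begin{center}
\emph{What can an online learner guarantee when no policy is assumed to cover the features?\\ Which quantity governs the difficulty in that case?}
\end{center}
Our \textbf{main contributions} are the following.
\begin{itemize}[leftmargin=*]
\item We design \alg\ (Pessimistic Robust Iteration with Certified Exploration), which takes an exploration budget $B$ as input. Without any coverage assumption, it competes with every mixture of policies at once (Theorem~\ref{thm:oracle}). A mixture is charged for its suboptimality and for how poorly its own data identify the factors that it uses.
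\item If the identifiability coefficient of the optimal policy is at most $C$, the leading term of the average suboptimality is $\tO(L^2\sqrt{dC/K})$. A bound $\mathrm{poly}(d,L)\cdot\tO(\sqrt{C/K})$ holds for every $K$ and involves no eigenvalue. If the factors of the optimal policy can be identified by any experiment at all, we obtain the rate $K^{-1/3}$. Under \eqref{eq:cov} we improve \eqref{eq:old} to $\tO(L^2\sqrt{d/K}+d^5L^4/K)$ (Theorem~\ref{thm:rates}).
\item We show that $L^2\sqrt{dC/K}$ is the minimax rate for large $K$, and that the dependence on $B$ in our oracle inequality cannot be improved (Theorem~\ref{thm:lower}). Hence no algorithm can adapt to an unknown $C$ at the minimax rate. The same theorem shows that a fail state alone does not make the model learnable.
\item \alg\ changes its policy $\tO(dL)$ times and solves $\tO(dL)$ dual problems. The corresponding counts in \citet{source} are $\tO(dH)$ and $\tO(d^2H)$.
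\end{itemize}

\paragraph{Novelty in Algorithm and Hard Instance Design}
Earlier algorithms add the bonus $\sum_i\phi_i\sqrt{(\Lambda^{-1})_{ii}}$, where $\Lambda$ is the design matrix. Playing an action need not shrink this bonus, so an optimistic learner can be drawn to the same action forever. \alg\ subtracts the bonus instead. It explores through a separate reward proportional to the \emph{squared} norm $\|\phi\|^2_{\Lambda^{-1}}$, whose sum is controlled by the elliptical potential lemma. Our hard instances hide an improvement inside a pair of factors whose average is unchanged. The improvement then affects the robust value but is visible only in a rare state.

\paragraph{Technical Challenges}
There are three obstacles. First, value is measured under the worst kernel, whereas information arrives under the nominal kernel, so their sum obeys no Bellman equation. We bound the robust loss by an additive nominal cost, and this bound loses no factor of $H$ on the comparator (Lemma~\ref{lem:cost}). Second, the information reward has a range of order $\sqrt K$, which makes a usual $\sqrt K$ regret bound useless. We therefore need a planner whose regret scales with the reward it collects (Lemma~\ref{lem:explore}). Third, the usual covering argument costs an extra $\sqrt d$. Without coverage the value estimates need not converge uniformly, so we remove this factor with a step-dependent cap (Lemma~\ref{lem:pess}).

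\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $[V]_\alpha=\min\{V,\alpha\}$, $\mu f=\int f\,d\mu$ and $\|x\|_M=\sqrt{x^\top Mx}$. The $i$-th basis vector is $\one_i$, the pseudoinverse of $S$ is $S^\dagger$, and $\clip(x,[a,b])$ is the point of $[a,b]$ nearest to $x$. The symbols $\lesssim$, $\mathcal O$ and $\Omega$ hide absolute constants. The symbol $\tO$ also hides powers of $\log(dLK/\delta)$.

\section{Related Work}

\paragraph{Distributionally Robust MDPs}
\citet{shi} determine the sample complexity of tabular DRMDPs with total variation (TV) balls and a generative model. With online interaction, \citet{lu} show that a shift of support prevents learning, and they obtain near-optimal tabular bounds when the minimal value vanishes. \citet{he25} use a visitation ratio for the same purpose. \citet{ghosh} consider general function approximation. These works place a ball around each $P_h^0(\cdot|s,a)$, so they do not face the problem of identifying latent factors.

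\paragraph{Online and Offline Linear DRMDPs}
Our closest predecessor is \citet{source}, who improved the $\tO(d^2H^2/\sqrt K)$ bound of \citet{liuxu_a} to \eqref{eq:old}. \citet{gu} obtain $\tO(d^2H^2/\sqrt K)$ for a policy-regularized variant. \citet{zheng} obtain the order $dHL/\sqrt K$ in robust Markov games, under conditions on the features and the kernel. They also show that the sum of the coordinatewise bonuses can grow linearly in $K$. Subtracting this bonus is standard with offline data \citep{ma,wang,liuxu_b}, and we borrow it from there.

\paragraph{Origins of Our Techniques}
Trading regret against information gain is the principle of information-directed sampling \citep{russo} and of the decision-estimation framework \citep{foster}. Our rates $K^{-1/2}$ and $K^{-1/3}$ parallel local and global observability in linear partial monitoring \citep{kirschner}. The trade-off in our lower bound resembles the Pareto frontier of \citet{lattimore}.

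Our planner uses variance weights, monotone values and rare switching as in \citet{he23} and \citet{source}. The use of first-order regret bounds to drive exploration is due to \citet{wagenmaker}. Replaying exploration policies to get non-adaptive data follows \citet{zanette}, and down-weighting samples of high leverage appears in \citet{zhang21} and \citet{he22}. Our second regression pass is a form of reference-advantage decomposition \citep{zhang20,xiong}. The Gaussian averaging in Lemma~\ref{lem:transfer} is the device behind the $\pi/2$ theorem \citep{nesterov}.

\section{Preliminary}

We use the model of \citet{source}. The state space $\cS$ is arbitrary, the action space $\cA$ is finite, and $\rho\in(0,1]$. Our bounds do not depend on $|\cS|$ or $|\cA|$.

\begin{assumption}[Linear MDP]\label{as:lin}
A known map $\phi$ sends $\cS\times\cA$ into the probability simplex of $\mathbb R^d$. The rewards $r_h=\phi^\top\theta_h\in[0,1]$ are known, with $\|\theta_h\|_2\le\sqrt d$. The nominal kernel is $P^0_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$ for unknown probability measures $\mu_{h,i}$.
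\end{assumption}

\begin{assumption}[Fail state]\label{as:fail}
Some state $s_f$ satisfies $r_h(s_f,a)=0$ and $P_h^0(s_f|s_f,a)=1$ for all $h,a$.
\end{assumption}

At each $(h,s,a)$ the adversary may replace every $\mu_{h,i}$ by a distribution within TV distance $\rho$ of it. The robust value $V_h^\pi$ of a Markov policy $\pi$ is its smallest expected return over these kernels, and $V_h^\star=\sup_\pi V_h^\pi$. For bounded $V\ge0$ put
\[
g(\mu,V)=\max_{\alpha\ge0}\{\mu[V]_\alpha-\rho\alpha\}.
\]
If $V\le L$, the maximum is attained in $[0,L]$. The robust Bellman equations and TV duality take the following form.

\begin{proposition}[{\citealp{liuxu_a}; see also \citealp[Section 3]{source}}]\label{prop:bellman}
Under Assumptions~\ref{as:lin} and~\ref{as:fail}, with $V_{H+1}^\pi=V_{H+1}^\star=0$,
\begin{gather*}
V_h^\pi(s)=\E_{a\sim\pi_h(\cdot|s)}\Big[r_h(s,a)+\sum_i\phi_i(s,a)\,g(\mu_{h,i},V^\pi_{h+1})\Big],\\
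V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad Q_h^\star(s,a)=r_h(s,a)+\sum_i\phi_i(s,a)\,g(\mu_{h,i},V^\star_{h+1}).
\end{gather*}
\end{proposition}

All these values lie in $[0,L]$ (Lemma~\ref{lem:g}). Let $\gap_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and let $\pi^\star$ be any policy that only takes actions of zero gap.

In episode $k$ the learner selects $\pi^k$, receives $s_1^k$, and runs $\pi^k$ under $P^0$. The initial states are i.i.d.\ with an unknown law, which is also how we read the expectation in \eqref{eq:cov}. Performance is measured by
\[
\Ave(K)=\frac1K\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].
\]
We call $K\cdot\Ave(K)$ the regret. Expectations $\E_\pi$ are always nominal, and inside them a function indexed by $h$ is evaluated at $(s_h,a_h)$. We write $\phi_h=\phi(s_h,a_h)$ and $[\PP_hV](s,a)=\sum_i\phi_i(s,a)\mu_{h,i}V$. Throughout, $K\ge3$, $\delta\in(0,1)$, and
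\[
H_0=\min\{H,\lceil\rho^{-1}\log K\rceil\},\qquad \Hb=\min\{H,2H_0\},\qquad \ell=\log(d\Hb K/\delta).
\]
Then $L\le\Hb\le4L\log K$. Unless stated otherwise, sums over $h$ run over $[\Hb]$.

The robust value depends on the individual factors, but a transition reveals only their mixture. The next definition measures how well a way of acting resolves the factors that it relies on.

\begin{definition}[Plans]\label{def:plan}
A \emph{plan} $p$ is a finite mixture of policies together with sets $I_1,\dots,I_{\Hb}\subseteq[d]$. Put
\[
\bar\phi_h=\E_p[\phi_h],\qquad S_h=\E_p[\phi_h\phi_h^\top],\qquad D_h=\mathrm{diag}\big(\bar\phi_{h,i}\ind\{i\in I_h\}\big)_{i\in[d]}.
\]
We require $\mathrm{range}(D_h)\subseteq\mathrm{range}(S_h)$, which always holds for $I_h=\emptyset$. Let
\[
C_h=\max_{\varsigma\in\{\pm1\}^d}\varsigma^\top D_hS_h^\dagger D_h\varsigma,\qquad \Gamma_h=\max_{\varsigma\in\{\pm1\}^d}\|S_h^\dagger D_h\varsigma\|_\infty .
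\]
The \emph{identifiability coefficient} of $p$, its sup-norm version, and the \emph{cost} of $p$ are
\[
C(p)=\frac1{\Hb}\sum_hC_h,\qquad\Gamma(p)=\max_h\Gamma_h,\qquad \Delta(p)=\sum_h\Big(\E_p[\gap_h]+L\sum_{i\notin I_h}\bar\phi_{h,i}\Big).
\]
We write $C^\star,\Gamma^\star$ for the coefficients of $\pi^\star$ with all $I_h=[d]$. They are infinite if the range condition fails.
\end{definition}

Since $\|D_h\varsigma\|_1\le1$, we have $C_h\le\Gamma_h$. By Cauchy--Schwarz and its equality case, $C_h$ is the least constant such that
\begin{equation}\label{eq:Cvar}
\Big(\E_p\sum_{i\in I_h}\phi_{h,i}|v_i|\Big)^2\le C_h\,\E_p\big[(\phi_h^\top v)^2\big]\qquad\text{for all }v\in\mathbb R^d.
\end{equation}
Thus $C_h$ measures how far errors in the factors can cancel in the observed mixtures. The all-ones vector shows that $C^\star\ge1$.

\begin{remark}\label{rem:examples}
(i) For one-hot features $S_h=D_h$, so $C^\star=\Gamma^\star=1$.
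(ii) If the inequality in \eqref{eq:cov} holds for $\pi^\star$ alone, then $C^\star\le\Gamma^\star\le d/c$, because $\|D_h\varsigma\|_2\le1$.
(iii) Suppose that $[d]$ splits into blocks and each feature vector is supported on one block, as when each action has its own factors. Then $S_h^\dagger D_h$ is block diagonal, and the probability of visiting a block cancels. Suppose further that, conditionally on $\pi^\star$ visiting a block, the second-moment matrix on that block is at least $\lambda\Id$. Then $C^\star\le\Gamma^\star\le1/\lambda$, however many blocks are visited rarely or never.
\end{remark}

\section{Algorithm Design}

Algorithm~\ref{alg} runs in epochs of doubling length. It holds a pessimistic estimate of the robust values fixed during each epoch and refits it afterwards. For a budget $B\ge L$ and large absolute constants $c_1,c_2$, set
\begin{gather*}
\gamma=\frac B{d\Hb},\qquad \beta=c_1\ell\sqrt{d^3\Hb},\qquad \tau=\frac1{(\Hb\beta)^2},\qquad R=\gamma\tau\Hb,\\
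\beta_1=c_2L\sqrt{d\ell},\qquad\beta_2=c_2L\sqrt\ell,\qquad w=\frac L{\Hb\sqrt d}.
\end{gather*}

\begin{algorithm}[t]
\caption{Pessimistic Robust Iteration with Certified Exploration (\alg)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\check\nu_h=0$ for $h\in[\Hb]$. Halt as soon as $K$ episodes have been played.
\FOR{epoch $m=1,2,\dots$}
\STATE Set $n=n_m=2^m$ and define $A_h$ by \eqref{eq:A}. Set $\Lambda_{1,h}=\Id/d$, $\Sigma_{1,h}=\Id$, $W_{0,h}\equiv1$.
\FOR{round $t=1,\dots,n$}
\IF{$t=1$, or some $\det\Lambda_{t,h}$ or $\det\Sigma_{t,h}$ has at least doubled since the last update}
\STATE Update $(\tilde r_{t,h},W_{t,h},U_{t,h},\pi^t_h)$ by \eqref{eq:plan} for $h=\Hb,\dots,1$.
\ELSE
\STATE Copy $(\tilde r,W,U,\pi)$ from round $t-1$.
\ENDIF
\STATE Play $\pi^t$ for three episodes: a \emph{steering} episode, \emph{replay 1} and \emph{replay 2}.
\STATE Update $\Lambda$ and $\Sigma$ by \eqref{eq:mat}, using the steering episode only.
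\ENDFOR
\STATE Compute $\nu^{(1)},\nu^{(2)}$ from this epoch's replays by \eqref{eq:pass1} and \eqref{eq:pass2}. Set $\check\nu=\nu^{(2)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Exploration with a Certified Cost}

The current vectors $\check\nu_h$ define $\check V_{\Hb+1}=0$ and, for $h\le \Hb$,
\begin{equation}\label{eq:A}
\check Q_h=r_h+\phi^\top\check\nu_h,\qquad\check V_h(s)=\max_a\check Q_h(s,a),\qquad A_h=(\check V_h-\check Q_h)\,\ind\{h\le H_0\}.
\end{equation}
The function $A_h\ge0$ is the charge for leaving the pessimistic greedy policy. In round $t$ define the following functions of $(s,a)$:
\[
\psi_{t,h}=\min\{\|\phi\|^2_{\Lambda_{t,h}^{-1}},\tau\},\quad \omega_{t,h}=\frac{\psi_{t,h}}{\|\phi\|^2_{\Lambda_{t,h}^{-1}}},\quad e_{t,h}=\beta\|\phi\|_{\Sigma_{t,h}^{-1}},\quad\sigma^2_{t,h}=W_{t,h}+e_{t,h}.
\]
Here $\psi$ is the information reward and $\omega\in(0,1]$ is a sample weight. At step $h$ of the steering episode we update
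\begin{equation}\label{eq:mat}
\Lambda_{t+1,h}=\Lambda_{t,h}+\omega_{t,h}\phi\phi^\top,\qquad\Sigma_{t+1,h}=\Sigma_{t,h}+\sigma_{t,h}^{-2}\phi\phi^\top ,
\end{equation}
with all functions evaluated at the visited pair $(s_h^t,a_h^t)$.

The policy comes from optimistic value iteration for the \emph{nominal} kernel with reward $\gamma\psi-A$. Let $U_{t,\Hb+1}=0$. In an update round,
\begin{equation}\label{eq:plan}
\begin{aligned}
\tilde r_{t,h}&=(\gamma\psi_{t,h}-A_h)/R,\\
z_{t,h}&=\textstyle\Sigma_{t,h}^{-1}\sum_{j<t}(\sigma_{j,h}^{-2}\phi)(s_h^j,a_h^j)\,U_{t,h+1}(s_{h+1}^j),\\
W_{t,h}&=\min\{W_{t-1,h},(\phi^\top z_{t,h}+e_{t,h})_+\},\\
U_{t,h}(s)&=\textstyle\min\{1,\max_a(\tilde r_{t,h}+W_{t,h})(s,a)\},
\end{aligned}
\end{equation}
and $\pi^t_h(s)$ maximizes $(\tilde r_{t,h}+W_{t,h})(s,\cdot)$. After step $\Hb$ the policy takes a fixed action.

\subsection{Pessimistic Estimation in Two Passes}

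For $u\in\{1,2\}$, let $\phi^{(u)}_{t,h}$, $\omega^{(u)}_{t,h}$ and $s^{(u)}_{t,h+1}$ be the feature, the value of $\omega_{t,h}$, and the next state at step $h$ of replay $u$ in round $t$. Define
\begin{gather*}
\Lambda_h^{(u)}=\frac{\Id}d+\sum_{t=1}^n\omega^{(u)}_{t,h}\phi^{(u)}_{t,h}\phi^{(u)\top}_{t,h},\qquad b^{(u)}_{h,i}=\|\one_i\|_{(\Lambda_h^{(u)})^{-1}},\\
\hat z_h^{(u)}(f)=(\Lambda_h^{(u)})^{-1}\sum_{t=1}^n\omega^{(u)}_{t,h}\phi^{(u)}_{t,h}f(s^{(u)}_{t,h+1}),\qquad
\hat g^{(u)}_{h,i}(V)=\max_{\alpha\in[0,L]}\big\{\hat z^{(u)}_{h,i}([V]_\alpha)-\rho\alpha\big\}.
\end{gather*}
Each pass is a backward induction, with $V^{(u)}_{\Hb+1}=0$ and $V_h^{(u)}=\max_a(r_h+\phi^\top\nu_h^{(u)})$:
\begin{align}
\nu^{(1)}_{h,i}&=\clip\Big(\hat g^{(1)}_{h,i}(V^{(1)}_{h+1})-\beta_1b^{(1)}_{h,i},\ [0,L]\Big),\label{eq:pass1}\\
\nu^{(2)}_{h,i}&=\clip\Big(\hat g^{(2)}_{h,i}(V^{(2)}_{h+1})-\beta_2b^{(2)}_{h,i},\ \big[\nu^{(1)}_{h,i},\,\nu^{(1)}_{h,i}+(\Hb+1-h)w\big]\Big).\label{eq:pass2}
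\end{align}

\subsection{Algorithm Interpretation}

\begin{remark}
Suppose that a good plan still collects information reward $\iota$ at the end of an epoch. Its pessimistic penalty is then of order $\sqrt{C\iota}$, while the reward it offers is $\gamma\iota$. The penalty exceeds the reward by at most order $C/\gamma$. The learner itself can collect only $\tO(\gamma d\Hb)$ reward in total. Theorem~\ref{thm:oracle} balances these two amounts.
\end{remark}

\begin{remark}
The replays do not influence the policies of their own epoch, so fixed-design concentration applies to them. The second pass stays within $L/\sqrt d$ of the first, which permits the smaller penalty $\beta_2$. The allowed distance grows by $w$ with each backward step. As a result, the cap hurts only coordinates that are poorly estimated anyway.
\end{remark}

\section{Theoretical Analysis}

Our first result needs no coverage condition, and the algorithm need not know the plan it is compared with.

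\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:lin} and~\ref{as:fail} hold. There is $B_0=\tO(d^{13/2}L^6)$, depending only on $d,H,\rho,K,\delta$, with the following property. For any $B\ge L$, with probability at least $1-\delta$, \alg\ satisfies
\begin{equation}\label{eq:oracle}
\Ave(K)\le\tO\bigg(\Delta(p)+\frac BK+\frac{dL^4C(p)}B\Big(1+d^5L^3\,\ind\{B<B_0\Gamma(p)\}\Big)\bigg)
\end{equation}
simultaneously for all plans $p$.
\end{theorem}

We next give explicit rates in three regimes.

\begin{theorem}\label{thm:rates}
Under Assumptions~\ref{as:lin} and~\ref{as:fail}, each statement below holds for \alg\ with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $C^\star\le C$ and $B=L^2\sqrt{dCK}$, then
\[
\Ave(K)\le\tO\bigg(L^2\sqrt{\frac{dC}K}+\min\bigg\{\frac{d^{23/2}L^9\Gamma^\star}K,\ d^{11/2}L^5\sqrt{\frac CK}\bigg\}\bigg).
\]
\item Suppose that some finite mixture of policies $p_e$, possibly far from optimal, satisfies $v_i^2\le\chi\,\E_{p_e}[(\phi_h^\top v)^2]$ for all $v$, all $h\le\Hb$, and all $i$ with $\E_{\pi^\star}[\phi_{h,i}]>0$. If $B=d^2L^3\chi^{1/3}K^{2/3}$, then $\Ave(K)\le\tO\big(d^2L^3(\chi/K)^{1/3}\big)$.
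\item If \eqref{eq:cov} holds and $B=L^2\sqrt{dK}$, then
\[
\Ave(K)\le\tO\bigg(L^2\sqrt{\frac d{cK}}+\frac{d^5L^4}{cK}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) has the hypotheses of \eqref{eq:old}. Its leading term is smaller by a factor of at least $\sqrt d\,H/L$, and its lower-order term is $d^5L^4/K$ in place of $d^{15}H^{13}/K$. If only $\pi^\star$ covers the features, part (a) with $C=d/c$ gives $\tO(dL^2/\sqrt K+d^{25/2}L^9/K)$, which is still at most \eqref{eq:old}. Part (a) also covers the singular examples of Remark~\ref{rem:examples}, where \eqref{eq:old} does not apply.
\end{remark}

\begin{remark}
A finite $\chi$ exists in part (b) exactly when, for each factor $i$ that $\pi^\star$ uses at a step $h\le\Hb$, the vector $\one_i$ lies in $\sum_\pi\mathrm{range}(\E_\pi[\phi_h\phi_h^\top])$. Nothing is required of the other factors, including those used by $p_e$.
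\end{remark}

The terms $B/K$ and $dL^4C/B$ in \eqref{eq:oracle} cannot both be reduced.

\begin{theorem}\label{thm:lower}
Let $d\ge8$, $H\ge4$, $\rho\in(0,1/2]$, $K\ge3$, $C\ge12$ and $B>0$. There are an instance $M_0$ and a finite family $\mathcal M$, all satisfying Assumptions~\ref{as:lin} and~\ref{as:fail} with the same features and rewards, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item $M_0$ has $C^\star=\Gamma^\star=1$, and every $M\in\mathcal M$ has $C^\star\le C$ and $\Gamma^\star\le CL$;
\item every algorithm with $\E_{M_0}[\Ave(K)]\le B/K$ satisfies
\[
\max_{M\in\mathcal M}\E_M[\Ave(K)]\ge\Omega\big(\min\{dL^4C/B,\ \rho L\}\big).
\]
\end{enumerate}
In particular, every algorithm has expected average suboptimality $\Omega(\min\{L^2\sqrt{dC/K},\rho L\})$ on some instance with $C^\star\le C$ and $\Gamma^\star\le CL$.
\end{theorem}

\begin{remark}
Letting $C\to\infty$ gives the lower bound $\Omega(\rho L)$ for every $K$. Thus Assumptions~\ref{as:lin} and~\ref{as:fail} alone allow no uniform vanishing rate, and some measure of identifiability must enter every upper bound.
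\end{remark}

Finally we record the deployment cost. A \emph{dual problem} is one maximization over $\alpha$ in the definition of $\hat g$.

\begin{proposition}\label{prop:switch}
\alg\ changes its policy $\mathcal O(d\Hb\log^2K)$ times and solves at most $2d\Hb\log_2K$ dual problems. It uses $\mathrm{poly}(d,H,K,|\cA|)$ arithmetic operations.
\end{proposition}

\section{Discussion on the Tightness of the Upper and Lower Bounds}

\begin{table}[t]
\centering
\caption{Average suboptimality for large $K$, up to logarithmic factors.}\label{tab}
\begin{tabular}{lccc}
\toprule
Instances & \citet{source} & Our upper bound & Our lower bound\\
\midrule
\eqref{eq:cov} with constant $c$ & $(dHL+H^{3/2})/\sqrt K$ & $L^2\sqrt{d/K}$ & --\\
$C^\star\le C$, $\Gamma^\star\le CL$ & no rate & $L^2\sqrt{dC/K}$ & $L^2\sqrt{dC/K}$\\
Same, with regret $B$ on $M_0$ & no rate & $B/K+dL^4C/B$ & $dL^4C/B$\\
Factors of $\pi^\star$ identifiable & no rate & $d^2L^3(\chi/K)^{1/3}$ & --\\
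\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the results. In the parameter range of Theorem~\ref{thm:lower}, the second row is tight once $K$ exceeds a polynomial in $d,L,C,1/\rho$.

The third row describes the cost of adaptation. For large $K$ and $B\ge L^2\sqrt{dK}$, Theorem~\ref{thm:oracle} gives regret $\tO(B)$ on every instance with $C^\star=\Gamma^\star=1$. For $B$ between $L^2\sqrt{dK}$ and $L^2\sqrt{dCK}$, the term $dL^4C/B$ dominates on the harder instances, and Theorem~\ref{thm:lower} matches it. For example, the choice $B=L^2\sqrt{dK}$ needs no knowledge of the instance and yields the leading term $C^\star L^2\sqrt{d/K}$. No algorithm that is equally good on $M_0$ can avoid this linear dependence on $C^\star$.

\citet{source} state a lower bound $\Omega(dH^{1/2}L/\sqrt K)$ for a class not restricted by \eqref{eq:cov}, so it does not conflict with Theorem~\ref{thm:rates}(c). They conjecture the minimax rate $dH/\sqrt K$ for constant $\rho$. Under \eqref{eq:cov}, our bound for constant $\rho$ is $\tO(\sqrt{d/K})$. With no restriction on the instances, the minimax value does not tend to zero.

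Some questions remain. We do not prove that parts (b) and (c) of Theorem~\ref{thm:rates} are optimal. The lower bound needs $C\ge12$, so it does not rule out a smaller power of $L$ for one-hot features. We have also not optimized the lower-order terms, or the factor $d^5L^3$ that is paid when $\Gamma(p)$ is very large.

\section{Conclusion}
Feature coverage is not needed for online learning in $d$-rectangular linear DRMDPs. Pessimistic robust values, combined with a nominal information reward, yield an oracle inequality on every instance with a fail state. When the optimal policy identifies its own factors, the resulting rate and its trade-off with the exploration budget are optimal for large $K$, up to logarithms.

\appendix

\section{Proof of the Upper Bounds on the Suboptimality of \alg}

For the analysis, let the last epoch run to completion. This only adds nonnegative terms to the regret. Epoch $m$ starts only if $3(2^m-2)<K$. Hence $n_m\le K$, there are at most $\log_2K$ epochs, and $\sum_mn_m\le2K$.

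\subsection{Technical Lemmas}

The lemmas below are proved in Appendix~\ref{app:lemmas}. The \emph{residual} of an estimate $\check\nu$ is
\[
\zeta_{h,i}=g(\mu_{h,i},\check V_{h+1})-\check\nu_{h,i}.
\]

\begin{lemma}[Robust backup]\label{lem:g}
Let $V,V',f\ge0$ be bounded functions and let $x\ge0$ be a number, with $V\le V'+f+x$. Then
\[
g(\mu,V)\le g(\mu,V')+\mu f+(1-\rho)x.
\]
In particular $g(\mu,\cdot)$ is monotone, and $0\le V_h^\pi\le V_h^\star\le L$.
\end{lemma}

\begin{lemma}[Certified cost]\label{lem:cost}
If $\check\nu\ge0$ and $\zeta\ge0$, then $\check V_h\le V_h^\star$ and $\zeta_{h,i}\le L$. Moreover, every policy $\pi$ satisfies
\begin{align}
\E[\check V_1(s_1)-V_1^\pi(s_1)]&\le\sum_h\E_\pi[A_h]+\frac LK,\label{eq:cost1}\\
\E[V_1^\star(s_1)-\check V_1(s_1)]+\sum_h\E_\pi[A_h]&\le\sum_h\E_\pi[\gap_h+\phi_h^\top\zeta_h]+\frac LK.\label{eq:cost2}
\end{align}
\end{lemma}

\begin{lemma}[Exploration]\label{lem:explore}
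With probability at least $1-\delta/4$, in every epoch and for every policy $\pi$,
\[
\sum_{t=1}^n\sum_h\E_{\pi^t}[A_h]\lesssim B\ell,\qquad \sum_h\E_\pi[\gamma\psi_{n+1,h}-A_h]\lesssim\frac{B\ell}n .
\]
\end{lemma}

\begin{lemma}[Pessimism]\label{lem:pess}
With probability at least $1-\delta/4$, the estimate computed at the end of every epoch satisfies, for all $h,i$,
\[
0\le\zeta_{h,i}\lesssim L\sqrt\ell\,\min\Big\{\sqrt d\,b_{h,i},\ b_{h,i}+\Hb d^{3/2}\sqrt\ell\,b_{h,i}^2\Big\},\qquad b_{h,i}:=\|\one_i\|_{\Lambda_{n+1,h}^{-1}}.
\]
\end{lemma}

\begin{lemma}[From information to coordinatewise error]\label{lem:transfer}
Fix a plan $p$, a step $h$ and a matrix $\Lambda\succeq\Id/d$. Put $b_i=\|\one_i\|_{\Lambda^{-1}}$ and $\iota=\E_p\min\{\|\phi_h\|^2_{\Lambda^{-1}},\tau\}$. Then
\[
\sum_{i\in I_h}\bar\phi_{h,i}b_i\le\min\bigg\{\sqrt{\frac{2dC_h\iota}\tau},\ \sqrt{2C_h\iota}+\frac{\sqrt d\,\Gamma_h\iota}\tau\bigg\},\qquad\sum_{i\in I_h}\bar\phi_{h,i}b_i^2\le\frac{d\,\Gamma_h\iota}\tau .
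\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Work on the events of Lemmas~\ref{lem:explore} and~\ref{lem:pess}. A superscript $m$ marks the estimate in use during epoch $m$. In the first epoch $\check\nu=0$, so $0\le\zeta^1\le1$. Lemma~\ref{lem:cost} therefore applies in every epoch. Put $F_m=\E[V_1^\star(s_1)-\check V_1^m(s_1)]\in[0,L]$.

The suboptimality of an episode lies in $[0,L]$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/4$ the regret is at most twice the sum of the conditional means, plus $L\log(4/\delta)$. Each round has three episodes, so \eqref{eq:cost1} and Lemma~\ref{lem:explore} give
\begin{equation}\label{eq:reg}
K\cdot\Ave(K)\lesssim\sum_mn_mF_m+B\ell^2 .
\end{equation}
None of these events depends on a plan, and the rest of the argument is deterministic.

Fix a plan $p$, and write $\Delta,C,\Gamma$ for its parameters. Let
\[
Z_m=\sum_h\sum_{i\in I_h}\bar\phi_{h,i}\zeta^m_{h,i},\qquad \iota_m=\sum_h\E_p[\psi_{n_m+1,h}],
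\]
where $\psi$ is that of epoch $m$. Average \eqref{eq:cost2} over the mixture, and use $\zeta\le L$ for the coordinates outside $I_h$. This gives
\begin{equation}\label{eq:F}
F_m+\sum_h\E_p[A_h^m]\le\Delta+Z_m+L/K .
\end{equation}
Together with the second bound of Lemma~\ref{lem:explore}, it implies
\begin{equation}\label{eq:iota}
\gamma\iota_m\le\Delta+Z_m+L/K+\mathcal O(B\ell/n_m).
\end{equation}

Next combine Lemmas~\ref{lem:pess} and~\ref{lem:transfer}, and apply Cauchy--Schwarz over $h$. For an absolute constant $c_3$ we obtain the two bounds
\begin{align}
Z_{m+1}&\le c_3L\sqrt{\ell\Hb\,(d^2/\tau)\,C\iota_m},\label{eq:Z1}\\
Z_{m+1}&\le c_3L\sqrt{\ell\Hb C\iota_m}+\Theta\,\Gamma\iota_m,\qquad\Theta:=c_3L\Hb d^{5/2}\ell/\tau .\label{eq:Z2}
\end{align}
Set $B_0=8d\Hb\Theta$. Since $1/\tau=c_1^2d^3\Hb^3\ell^2$, we have $B_0=\tO(d^{13/2}L^6)$ and $d^2/\tau=\tO(d^5L^3)$.

If $B\ge B_0\Gamma$, then $\Theta\Gamma\le\gamma/8$, and we use \eqref{eq:Z2} with $\tilde C=C$. Otherwise we use \eqref{eq:Z1} with $\tilde C=Cd^2/\tau$. In both cases the inequality $a\sqrt\iota\le\gamma\iota/8+2a^2/\gamma$ yields
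\[
Z_{m+1}\le\gamma\iota_m/4+2c_3^2L^2\ell\Hb\tilde C/\gamma .
\]
Insert \eqref{eq:iota} and multiply by $n_{m+1}=2n_m$:
\[
n_{m+1}Z_{m+1}\le\tfrac12n_mZ_m+\mathcal O\Big(n_m\big(\Delta+L/K+L^2\ell\Hb\tilde C/\gamma\big)+B\ell\Big).
\]
Sum over $m$ and absorb the first term on the right. Since $n_1Z_1\le2\Hb\lesssim B\ell$,
\[
\sum_mn_mZ_m\lesssim K\Delta+KL^2\ell\Hb\tilde C/\gamma+B\ell^2 .
\]
By \eqref{eq:reg}, \eqref{eq:F} and $\gamma=B/(d\Hb)$, we conclude that
\[
\Ave(K)\lesssim\Delta+\frac{B\ell^2}K+\frac{dL^2\Hb^2\ell\,\tilde C}B .
\]
This is \eqref{eq:oracle}.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}

\paragraph{Part (a).} Apply Theorem~\ref{thm:oracle} to $\pi^\star$ with $I_h=[d]$, so that $\Delta=0$. Both $B/K$ and $dL^4C/B$ equal $L^2\sqrt{dC/K}$. The indicator is at most $\min\{1,B_0\Gamma^\star/B\}$. Bounding it by $1$ gives the term $d^{11/2}L^5\sqrt{C/K}$. Bounding it by $B_0\Gamma^\star/B$ gives $d^6L^7CB_0\Gamma^\star/B^2=\tO(d^{23/2}L^9\Gamma^\star/K)$.

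\paragraph{Part (b).} The all-ones vector shows that $\chi\ge1$, so $B\ge L$. Let $\lambda=d^2L(\chi/K)^{1/3}$. If $\lambda>1$, the claimed bound exceeds $L$ and there is nothing to prove. Otherwise take the mixture $(1-\lambda)\pi^\star+\lambda p_e$ with $I_h=\{i:\E_{\pi^\star}[\phi_{h,i}]>0\}$.

For $i\in I_h$ we have $v_i^2\le(\chi/\lambda)v^\top S_hv$. Thus $\ker S_h\subseteq\ker D_h$, which is the range condition. By \eqref{eq:Cvar}, it also follows that $C(p)\le\chi/\lambda$. Only $p_e$ contributes to the cost, so $\Delta(p)\le2\lambda L\Hb$. Theorem~\ref{thm:oracle} now gives $\tO(\lambda L^2+B/K+d^6L^7\chi/(\lambda B))$. Each of the three terms equals $d^2L^3(\chi/K)^{1/3}$.

\paragraph{Part (c).} Fix an epoch and a step $h$, and let $\phi^t$ be the steering features. For a unit vector $y$, the variable $(y^\top\phi^t)^2$ lies in $[0,1]$ and has conditional mean at least $c/d$. Apply Lemma~\ref{lem:chernoff} on a $(1/K)$-net of the unit sphere. With probability at least $1-\delta/4$, in all epochs and steps,
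\[
\sum_{t\le n}\phi^t\phi^{t\top}\succeq\Big(\frac{nc}{2d}-\mathcal O(d\ell)\Big)\Id .
\]
A round with $\omega_{t,h}<1$ has $\psi_{t,h}=\tau$. By \eqref{eq:pot} below, there are at most $2d\log(1+n)/\tau$ such rounds. Hence $\Lambda_{n+1,h}\succeq\frac{nc}{4d}\Id$ once $n\ge n_0$, where $n_0=\mathcal O(d^2\ell/(c\tau))=\tO(d^5L^3/c)$.

If $n_m\ge n_0$, then Lemma~\ref{lem:pess} and \eqref{eq:cost2} for $\pi^\star$ give
\[
F_{m+1}\lesssim\Hb L\sqrt{\frac{d\ell}{cn_m}}+\frac{L\Hb^2d^{5/2}\ell}{cn_m}+\frac LK .
\]
The remaining epochs contain $\mathcal O(n_0)$ rounds, and $F_m\le L$ in them. Substituting into \eqref{eq:reg} bounds the regret by $\tO(L^2\sqrt{dK/c}+d^5L^4/c+B)$. Taking traces in \eqref{eq:cov} shows that $c\le1$, so the term $B$ is absorbed.\qed

\subsection{Proof of Proposition~\ref{prop:switch}}
Step 1 in the proof of Lemma~\ref{lem:explore} shows that an epoch has $\mathcal O(d\Hb\log K)$ updates. An epoch solves $2d\Hb$ dual problems, and there are at most $\log_2K$ epochs. Each dual objective is piecewise linear with at most $n$ breakpoints, so enumeration maximizes it. All other steps are operations on $d\times d$ matrices, or maximizations over $\cA$ at visited states.\qed

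\section{Proof of the Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:g}}
Taking $\alpha=0$ shows that $g\ge0$. For $\alpha<x$ we have $\mu[V]_\alpha-\rho\alpha\le(1-\rho)x$. For $\alpha\ge x$ we have $[V]_\alpha\le[V']_{\alpha-x}+f+x$, and therefore
\[
\mu[V]_\alpha-\rho\alpha\le\big(\mu[V']_{\alpha-x}-\rho(\alpha-x)\big)+\mu f+(1-\rho)x .
\]
This proves the inequality. With $V'=f=0$ it gives $\sup V_h^\star\le1+(1-\rho)\sup V^\star_{h+1}$. Hence $V_h^\star\le\sum_{j=0}^{H-1}(1-\rho)^j\le L$, which is the range shrinkage of \citet{liuxu_b}.\qed

\subsection{Proof of Lemma~\ref{lem:cost}}
Since $\zeta\ge0$ and $g$ is monotone, backward induction gives $\check V_h\le V_h^\star$. Then $\zeta_{h,i}\le g(\mu_{h,i},\check V_{h+1})\le L$.

\paragraph{Proof of \eqref{eq:cost1}.} For $h\le H_0+1$ define
\[
f_h(s)=\E_\pi\Big[\sum_{j=h}^{H_0}A_j\,\Big|\,s_h=s\Big],\qquad x_h=(1-\rho)^{H_0+1-h}L\,\ind\{H_0<H\}.
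\]
We claim that $\check V_h\le V_h^\pi+f_h+x_h$. This is clear for $h=H_0+1$. For $h\le H_0$ and every action $a$, the induction hypothesis and Lemma~\ref{lem:g} give, at $(s,a)$,
\[
\check V_h\le A_h+r_h+\sum_i\phi_i\,g(\mu_{h,i},\check V_{h+1})\le A_h+r_h+\sum_i\phi_i\,g(\mu_{h,i},V^\pi_{h+1})+\PP_hf_{h+1}+x_h .
\]
Averaging over $a\sim\pi_h(\cdot|s)$ proves the claim. If $H_0<H$, then $(1-\rho)^{H_0}\le1/K$. So $x_1\le L/K$ in all cases.

\paragraph{Proof of \eqref{eq:cost2}.} Put $Y_h=V_h^\star-\check V_h\ge0$. For $h\le\Hb$ and all $(s,a)$, the definitions give the identity
\begin{equation}\label{eq:id}
Y_h+(\check V_h-\check Q_h)=\gap_h+\phi^\top\zeta_h+\sum_i\phi_i\big[g(\mu_{h,i},V^\star_{h+1})-g(\mu_{h,i},\check V_{h+1})\big].
\end{equation}
For $h>H_0$, drop the nonnegative term $\check V_h-\check Q_h$. Start from $Y_{\Hb+1}\le L\,\ind\{\Hb<H\}$ and apply Lemma~\ref{lem:g} backwards, as in the previous paragraph. This gives
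\[
Y_{H_0+1}(s)\le\E_\pi\Big[\sum_{h=H_0+1}^{\Hb}(\gap_h+\phi_h^\top\zeta_h)\,\Big|\,s_{H_0+1}=s\Big]+(1-\rho)^{\Hb-H_0}L\,\ind\{\Hb<H\}.
\]
If $\Hb<H$, then $\Hb-H_0=H_0<H$, so the last term is at most $L/K$.

For $h\le H_0$, Lemma~\ref{lem:g} bounds the sum in \eqref{eq:id} by $\PP_hY_{h+1}$. Thus
\[
\E_\pi[Y_h+A_h]\le\E_\pi[\gap_h+\phi_h^\top\zeta_h+Y_{h+1}].
\]
Summing over $h\le H_0$ and inserting the bound on $Y_{H_0+1}$ proves \eqref{eq:cost2}.\qed

\subsection{Proof of Lemma~\ref{lem:explore}}
Fix an epoch and condition on its past, so that the functions $A_h$ are fixed.

\paragraph{Step 1: deterministic facts.}
We have $0\le W\le1$ and $\tilde r\le1/\Hb$. Every state has an action with $A_h=0$, so $0\le U\le1$. The functions $\tilde r_{t,h}$, $W_{t,h}$ and $U_{t,h}$ are nonincreasing in $t$.

If $\Sigma_{t,h}\preceq t^2\Id$, then $\sigma^2_{t,h}\ge e_{t,h}\ge\beta\|\phi\|_2/t$. In that case the increment of $\Sigma$ has norm at most $t$. By induction, $\Id\preceq\Sigma_{t,h}\preceq t^2\Id$ for all $t$. Since $d^{-1/2}\le\|\phi\|_2\le1$ and $\beta\ge\sqrt d$, for $t\le n$ we get
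\begin{equation}\label{eq:det}
\sigma^2_{t,h}\ge1/K,\qquad\sigma_{t,h}^{-2}\|\phi\|_2\le K,\qquad\|z_{t,h}\|_2\le K^2 .
\end{equation}
Also $\mathrm{tr}\,\Lambda_{n+1,h}\le1+n$. Over the epoch, $\det\Lambda$ therefore grows by a factor of at most $(1+n)^d$, and $\det\Sigma$ by a factor of at most $(1+n)^{2d}$. So the number of updates is at most $J_0=1+\lceil3d\Hb\log_2(1+K)\rceil$.

Put $\xi_{t,h}=\|\phi\|^2_{\Sigma_{t,h}^{-1}}/\sigma^2_{t,h}$, which is at most $\|\phi\|_{\Sigma_{t,h}^{-1}}/\beta\le1$. Lemma~\ref{lem:ell} gives
\begin{equation}\label{eq:pot}
\sum_{t\le n}\psi_{t,h}(s_h^t,a_h^t)\le2d\log(1+n),\qquad\sum_{t\le n}\xi_{t,h}(s_h^t,a_h^t)\le4d\log(1+n).
\end{equation}

\paragraph{Step 2: confidence bounds.}
We show that, with probability at least $1-\delta/(8K)$, for all $t\le n$ and $h\le\Hb$,
\begin{equation}\label{eq:conf}
\PP_hU_{t,h+1}\le W_{t,h}\le\PP_hU_{t,h+1}+3e_{t,h}\qquad\text{on }\cS\times\cA .
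\end{equation}
Fix $h$. For $h<\Hb$, every $U_{t,h+1}$ lies in the class $\mathcal U$ of functions
\[
s\mapsto\min\bigg\{1,\max_a\bigg[\frac{\min\{\|\phi\|_{M_0}^2,\tau\}}{\tau\Hb}-\frac{A_{h+1}}R+\min\Big\{1,\min_{l\in[J_0]}(\phi^\top z_l+\beta\|\phi\|_{M_l})_+\Big\}\bigg](s,a)\bigg\}
\]
with $0\preceq M_0\preceq d\Id$, $0\preceq M_l\preceq\Id$ and $\|z_l\|_2\le K^2$. For $h=\Hb$ take $\mathcal U=\{0\}$. Changing each parameter by $\eta$ in Euclidean or Frobenius norm changes the function by at most $\eta/\tau+\eta+\beta\sqrt\eta$.

Let $\epsilon=1/(\beta K^2)$. Take an $\epsilon$-net of $\mathcal U$ in sup norm, and an $\epsilon$-net of the Euclidean ball of radius $\beta/8$. The number $\mathcal N$ of pairs of net points satisfies
\[
\log(8\mathcal N\Hb K/\delta)\lesssim J_0d^2(\ell+\log\beta)\lesssim d^3\Hb\ell(\ell+\log c_1).
\]
For $c_1$ large, this logarithm is at most $\beta^2/100$, and $\beta\ge\max\{30,2\sqrt d\}$.

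Write $\phi_j$, $\sigma_j$ and $[\PP U]_j$ for the values at $(s_h^j,a_h^j)$. For a net pair $(U',y')$ define
\[
X_j=\sigma_j^{-2}(y'^\top\phi_j)\big(U'(s_{h+1}^j)-[\PP U']_j\big)\,\ind\big\{|y'^\top\phi_j|\le\sigma_j^2,\ [\PP U']_j\le2\sigma_j^2\big\}.
\]
The indicator is determined before $s^j_{h+1}$ is drawn. So the $X_j$ are martingale differences with $|X_j|\le1$. As $U'\in[0,1]$, the conditional variance of $X_j$ is at most $2\sigma_j^{-2}(y'^\top\phi_j)^2$. Lemma~\ref{lem:chernoff} and a union bound give, with the required probability,
\begin{equation}\label{eq:net}
\sum_{j<t}X_j\le2\|y'\|^2_{\Sigma_{t,h}}+\beta^2/100\qquad\text{for all $t$, $h$ and all net pairs.}
\end{equation}

We now prove \eqref{eq:conf} by induction on $t$. Let $t$ be an update round and put $U=U_{t,h+1}$. Define
\[
N(U)=\sum_{j<t}\sigma_j^{-2}\phi_j\big(U(s_{h+1}^j)-[\PP U]_j\big).
\]
Take any $y$ with $\|y\|_{\Sigma_{t,h}}=\beta/8$, and let $(U',y')$ be a nearest net pair. For $j<t$, monotonicity and the induction hypothesis give
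\[
[\PP U]_j\le[\PP U_{j,h+1}]_j\le W_{j,h}(s_h^j,a_h^j)\le\sigma_j^2,\qquad|y^\top\phi_j|\le\tfrac\beta8\|\phi_j\|_{\Sigma_{j,h}^{-1}}\le\sigma_j^2/8 .
\]
Since $\epsilon\le\sigma_j^2/2$, all the indicators for $(U',y')$ with $j<t$ equal one. By \eqref{eq:det},
\[
|y^\top N(U)-y'^\top N(U')|\le\epsilon K^2+\tfrac\beta4\epsilon K^2\le1,\qquad \|y'\|_{\Sigma_{t,h}}\le\beta/8+1 .
\]
Hence \eqref{eq:net} yields $y^\top N(U)\le2(\beta/8+1)^2+\beta^2/100+1\le\beta^2/16$. Maximizing over $y$ shows that $\|N(U)\|_{\Sigma_{t,h}^{-1}}\le\beta/2$.

Let $z=(\mu_{h,i}U)_i$, so that $\PP_hU=\phi^\top z$ and $\|z\|_2\le\sqrt d\le\beta/2$. Then $z_{t,h}-z=\Sigma_{t,h}^{-1}(N(U)-z)$, and so $|\phi^\top z_{t,h}-\PP_hU|\le e_{t,h}$. We also have $W_{t-1,h}\ge\PP_hU$, by induction and monotonicity, or trivially if $t=1$. Thus \eqref{eq:conf} holds at an update round, with $2e_{t,h}$ in place of $3e_{t,h}$.

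In any other round $t$, let $t'$ be the last update. Lemma~\ref{lem:ell} gives $e_{t',h}\le\sqrt2e_{t,h}$, so \eqref{eq:conf} holds again. The same lemma gives $\psi_{t',h}\le2\psi_{t,h}$. In every round, therefore,
\begin{equation}\label{eq:rew}
\gamma\psi_{n+1,h}-A_h\le R\,\tilde r_{t,h}\le2\gamma\psi_{t,h}-A_h .
\end{equation}

\paragraph{Step 3: a self-bounding inequality.}
Let $\Psi_t,\Xi_t,E_t,\bar A_t$ be the expectations under $\pi^t$ of $\sum_h\psi_{t,h}$, $\sum_h\xi_{t,h}$, $\sum_he_{t,h}$ and $\sum_hA_h$, given the history before round $t$. Along $\pi^t$ we have
\[
U_{t,h}\le\tilde r_{t,h}+W_{t,h}\le\tilde r_{t,h}+\PP_hU_{t,h+1}+3e_{t,h}.
\]
Unrolling this and using \eqref{eq:rew} gives
\begin{align}
R\,\E[U_{t,1}(s_1)]+\bar A_t&\le2\gamma\Psi_t+3RE_t,\label{eq:unroll}\\
\E_{\pi^t}[W_{t,h}]&\le2\gamma\Psi_t/R+3E_t\qquad\text{for every }h.\notag
\end{align}
By the second line, $\sum_h\E_{\pi^t}[\sigma^2_{t,h}]\le2\Hb\gamma\Psi_t/R+4\Hb E_t$. Pointwise,
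\[
e_{t,h}=\beta\sigma_{t,h}\sqrt{\xi_{t,h}}\le\frac{\sigma_{t,h}^2}{8\Hb}+2\Hb\beta^2\xi_{t,h}.
\]
Hence $E_t\le\gamma\Psi_t/(4R)+E_t/2+2\Hb\beta^2\Xi_t$. Because $R\Hb\beta^2=\gamma$, this means $RE_t\le\gamma\Psi_t/2+4\gamma\Xi_t$. The right side of \eqref{eq:unroll} is thus at most $12\gamma(\Psi_t+\Xi_t)$.

Apply Lemma~\ref{lem:chernoff} to the variables $\frac1{2\Hb}\sum_h(\psi_{t,h}+\xi_{t,h})(s_h^t,a_h^t)$ and use \eqref{eq:pot}. With probability at least $1-\delta/(8K)$ we get $\sum_t(\Psi_t+\Xi_t)\lesssim d\Hb\ell$. Consequently
\begin{equation}\label{eq:sum}
\sum_{t\le n}\big(R\,\E[U_{t,1}(s_1)]+\bar A_t\big)\lesssim\gamma d\Hb\ell=B\ell .
\end{equation}
Since $U\ge0$, this proves the first claim.

For the second claim, note that the nominal value of any policy under $\tilde r_t$ is at most $1$ from every state and step. The truncation at $1$ is therefore harmless, and the lower bound in \eqref{eq:conf} shows by backward induction that $U_{t,h}$ dominates this value. By \eqref{eq:rew},
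\[
R\,\E[U_{t,1}(s_1)]\ge\sum_h\E_\pi[\gamma\psi_{n+1,h}-A_h]\qquad\text{for all $t$ and $\pi$.}
\]
Insert this into \eqref{eq:sum}. A union bound over epochs finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:pess}}
Each of the first two steps is given failure probability $\delta/8$. The union bounds over epochs, steps, coordinates and replays add $\mathcal O(\ell)$ to the logarithms.

\paragraph{Step 1: the replays reproduce the design.}
Fix an epoch, a step $h$ and a replay $u$. For $\|y\|_2\le\sqrt d$, consider the function $\min\{1,\omega_{t,h}(y^\top\phi)^2/\tau\}$. Let $X_t(y)$ and $X'_t(y)$ be its values in the steering episode and in replay $u$ of round $t$. They have the same mean given the history before round $t$, and they are $(2/\sqrt\tau)$-Lipschitz in $y$.

Apply both bounds of Lemma~\ref{lem:chernoff}(i) on a $(\sqrt\tau/K)$-net. For all such $y$, and for $c_1$ large,
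\[
\sum_tX_t(y)\le4\sum_tX_t'(y)+\mathcal O\big(d\ell+d\log(1/\tau)\big)\le4\sum_tX'_t(y)+\frac1{2\tau}.
\]
Now let $\|y\|_{\Lambda_{n+1,h}}=1$. Then $\|y\|_2\le\sqrt d$, and $\omega_{t,h}(y^\top\phi)^2\le\psi_{t,h}\|y\|^2_{\Lambda_{t,h}}\le\tau$. So the truncation at $1$ is inactive, and
\[
1=\|y\|_2^2/d+\tau\sum_tX_t(y)\le4\|y\|^2_{\Lambda_h^{(u)}}+1/2 .
\]
Thus $\Lambda_h^{(u)}\succeq\Lambda_{n+1,h}/8$, which gives $b^{(u)}_{h,i}\le\sqrt8\,b_{h,i}$.

\paragraph{Step 2: fixed-design concentration.}
Condition on the earlier epochs and on all steering episodes of this epoch. For $u=2$, condition also on all episodes of replay 1. The policies $\pi^t$ and the functions $\omega_{t,h}$ are then fixed, and the $n$ episodes of replay $u$ are independent. Condition further on their state-action pairs at step $h$. The next states $s'_t$ are then independent, with their nominal laws.

Drop the indices $u$ and $h$, and write $b'=b^{(u)}_{h,i}$. Let $a_t=\omega_t\one_i^\top\Lambda^{-1}\phi_t$. Since $\omega_t\le1$, we have $\sum_ta_t^2\le b'^2$. With $z(f)=(\mu_{h,j}f)_j$,
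\[
\hat z_i(f)-z_i(f)=\sum_ta_t\big(f(s'_t)-\phi_t^\top z(f)\big)-\tfrac1d\one_i^\top\Lambda^{-1}z(f).
\]
Suppose that $\|f\|_\infty\le F$. The last term is at most $Fb'$ in absolute value, since $\|z(f)\|_{\Lambda^{-1}}\le dF$. The whole error is linear in $f$, and it is always at most $3KFb'$.

Now consider a fixed class of functions bounded by $F$, with an $(F/K)$-net of size $\mathcal N$ in sup norm. Hoeffding's inequality on the net gives
\begin{equation}\label{eq:fixed}
\sup_f|\hat z_i(f)-z_i(f)|\lesssim Fb'\sqrt{\log\mathcal N+\ell}.
\end{equation}
Let $V_\nu=\max_a(r_{h+1}+\phi^\top\nu)$, which is $1$-Lipschitz in $\nu$ for the sup norm. We apply \eqref{eq:fixed} to three classes, with $\alpha\in[0,L]$ in each.
\begin{itemize}[leftmargin=*,nosep]
\item For $u=1$: the functions $[V_\nu]_\alpha$ with $\nu\in[0,L]^d$. Here $F=L$ and $\log\mathcal N\lesssim d\ell$.
\item For $u=2$: the functions $[V^{(1)}_{h+1}]_\alpha$. Here $F=L$ and $\log\mathcal N\lesssim\ell$.
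\item For $u=2$: the functions $[V_\nu]_\alpha-[V^{(1)}_{h+1}]_\alpha$ with $\nu-\nu^{(1)}_{h+1}\in[0,L/\sqrt d]^d$. Here $F=L/\sqrt d$ and $\log\mathcal N\lesssim d\ell$.
\end{itemize}
The last two classes are fixed under our conditioning. The clipping in \eqref{eq:pass1} and \eqref{eq:pass2} places $\nu^{(1)}_{h+1}$ and $\nu^{(2)}_{h+1}$ in the stated ranges. For $c_2$ large and both values of $u$, we obtain
\begin{equation}\label{eq:zerr}
\sup_{\alpha\in[0,L]}\big|\hat z^{(u)}_{h,i}([V^{(u)}_{h+1}]_\alpha)-\mu_{h,i}[V^{(u)}_{h+1}]_\alpha\big|\le\beta_ub^{(u)}_{h,i}.
\end{equation}
For $h=\Hb$ this is trivial.

\paragraph{Step 3: the residuals.}
Fix $h,i$ and put $g^{(u)}=g(\mu_{h,i},V^{(u)}_{h+1})$. We argue by backward induction, with the hypothesis $V^{(u)}_{h+1}\le V_{h+1}^\star\le L$ for both $u$. Under this hypothesis, \eqref{eq:zerr} gives $|\hat g^{(u)}-g^{(u)}|\le\beta_ub^{(u)}$. Since $g^{(1)}\in[0,L]$,
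\[
0\le g^{(1)}-\nu^{(1)}_{h,i}\le2\beta_1b^{(1)} .
\]
By construction, $V^{(1)}_{h+1}\le V^{(2)}_{h+1}\le V^{(1)}_{h+1}+(\Hb-h)w$. Lemma~\ref{lem:g} then gives $g^{(1)}\le g^{(2)}\le g^{(1)}+(\Hb-h)w$. It follows that
\[
\nu^{(2)}_{h,i}\le\max\{\nu^{(1)}_{h,i},\ \hat g^{(2)}-\beta_2b^{(2)}\}\le g^{(2)} .
\]
So $\zeta_{h,i}\ge0$, and $V_h^{(u)}\le V_h^\star$ for both $u$, which closes the induction.

In the other direction, $\nu^{(2)}_{h,i}\ge\min\{\hat g^{(2)}-\beta_2b^{(2)},\ \nu^{(1)}_{h,i}+(\Hb+1-h)w\}$. Hence
\[
\zeta_{h,i}\le\max\big\{2\beta_2b^{(2)},\ 2\beta_1b^{(1)}-w\big\}.
\]
Dropping $-w$ and using Step 1 gives the first bound of the lemma. The second follows from $2x-w\le x^2/w$ and $\beta_1^2/w=c_2^2L\Hb d^{3/2}\ell$.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
Drop the index $h$ and put $x=\|\phi\|^2_{\Lambda^{-1}}\le d$. Then $\E_p[x]\le d\iota/\tau$ and $\Pr(x>\tau)\le\iota/\tau$.

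Let $v\sim N(0,\Lambda^{-1})$ be independent of $\phi$. Then $\E|v_i|=\sqrt{2/\pi}\,b_i$, and given $\phi$ we have $\phi^\top v\sim N(0,x)$. Take square roots in \eqref{eq:Cvar}, average over $v$, and use Jensen's inequality. This gives $\sqrt{2/\pi}\sum_{i\in I}\bar\phi_ib_i\le\sqrt{C\,\E_p[x]}$, which implies the first bound.

For the second bound, fix $v$, let $\varsigma$ be its sign vector, and put $f=\phi^\top S^\dagger D\varsigma$. The range condition gives $\E_p[f\phi]=D\varsigma$. Also $\E_p[f^2]\le C$, and $|f|\le\Gamma$ because $\|\phi\|_1=1$. Therefore
\[
\sum_{i\in I}\bar\phi_i|v_i|=\E_p[f\,\phi^\top v]\le\sqrt{C\,\E_p\big[(\phi^\top v)^2\ind\{x\le\tau\}\big]}+\Gamma\,\E_p\big[|\phi^\top v|\,\ind\{x>\tau\}\big].
\]
Averaging over $v$ yields
\[
\sum_{i\in I}\bar\phi_ib_i\le\sqrt{\pi C\iota/2}+\Gamma\,\E_p\big[\sqrt x\,\ind\{x>\tau\}\big]\le\sqrt{2C\iota}+\sqrt d\,\Gamma\iota/\tau .
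\]

For the last bound, let $T=(S^\dagger)^{1/2}D(S^\dagger)^{1/2}$. It has the same nonzero eigenvalues as $S^\dagger D$. These are at most $\Gamma$, which is the $\ell_\infty$ operator norm of $S^\dagger D$. By the range condition, $D=S^{1/2}TS^{1/2}\preceq\Gamma S$. Hence
\[
\sum_{i\in I}\bar\phi_ib_i^2=\mathrm{tr}(D\Lambda^{-1})\le\Gamma\,\E_p[x]\le d\,\Gamma\iota/\tau .
\]
This proves the lemma.\qed

\section{Proof of the Minimax Lower Bound}

\subsection{Construction of Hard Instances}
Put $\bar\rho=1-\rho$ and
\[
N=\max\{1,\lfloor L/4\rfloor\},\quad J=\lfloor d/2\rfloor-2,\quad q=\frac{12}{CL},\quad\varepsilon=\min\Big\{\frac\rho8,\ \frac{LNJ}{2^{14}qB}\Big\}.
\]
Since $L\ge2$, we have $N\ge L/8$ and $2N\le\min\{L,H/2\}$. Also $J\ge\max\{2,d/8\}$, $q\le1/L$ and $\varepsilon\le1/(8L)$.

\paragraph{States, features and rewards.}
The actions are $0,\dots,J$. The states are $s_f$, a good state $s_+$, a hub $o$, and a main state $x_j$ and a probe state $x_j'$ for each action $j$. The initial state is uniform on $\{o,s_+\}$. We label $2J+4\le d$ of the factors by $f$, $+$, $(j,1)$ and $(j,2)$. The action matters only at the hub:
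\begin{gather*}
\phi(s_f,\cdot)=\one_f,\quad\phi(s_+,\cdot)=\one_+,\quad\phi(o,j)=\one_{(j,1)},\quad\phi(x_0,\cdot)=\one_{(0,1)},\quad\phi(x_0',\cdot)=\one_{(0,2)},\\
\phi(x_j,\cdot)=\tfrac12(\one_{(j,1)}+\one_{(j,2)}),\qquad\phi(x_j',\cdot)=\tfrac12(\one_{(j,1)}+\one_+)\qquad(j\ge1).
\end{gather*}
Let $\theta_h=0$ for $h\le2N$, and $\theta_h=\one_+$ for $h>2N$.

\paragraph{Factors.}
Factor $+$ is always $\delta_{s_+}$. Any factor not specified below is $\delta_{s_f}$. Stage $t\in[N]$ consists of steps $2t-1$ and $2t$. For $0\le j\le J$ and $l\in\{1,2\}$, set
\[
\mu_{2t-1,(j,1)}=(1-q)\delta_{x_j}+q\delta_{x_j'},\qquad\mu_{2t,(j,l)}=(\rho+\bar\rho\,\xi_{t,j,l})\delta_{s_+}+\bar\rho(1-\xi_{t,j,l})\delta_o .
\]
In $M_0$ we take $(\xi_{t,0,1},\xi_{t,0,2})=(\varepsilon,\frac12+\varepsilon)$, and $\xi_{t,j,l}=0$ for $j\ge1$. The family $\mathcal M$ has one instance $M_{t,j}$ for each $(t,j)\in[N]\times[J]$. It differs from $M_0$ only in that $(\xi_{t,j,1},\xi_{t,j,2})=(4\varepsilon,-4\varepsilon)$. All factors are probability measures because $\varepsilon\le\rho/8$. Assumptions~\ref{as:lin} and~\ref{as:fail} hold.

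\subsection{Reduction from the DRMDP to Bandits}
In a given instance, define the payoffs $\eta_{t,0}=\varepsilon$ and $\eta_{t,j}=\xi_{t,j,1}/2\in\{0,2\varepsilon\}$ for $j\ge1$. For a policy $\pi$ let $\eta_t^\pi=\sum_j\pi_{2t-1}(j|o)\,\eta_{t,j}$.

\begin{lemma}\label{lem:bandit}
In each instance, the action of zero gap at the hub in step $2t-1$ is $\arg\max_j\eta_{t,j}$. Every policy satisfies
\[
\E[V_1^\star(s_1)-V_1^\pi(s_1)]\ge\frac L{64}\sum_{t=1}^N\Big(\max_j\eta_{t,j}-\eta_t^\pi\Big).
\]
\end{lemma}

\begin{proof}
Suppose that, under $\mu$, the function $V$ equals $a$ with probability $\lambda$ and equals $b\in[0,a]$ otherwise. Checking $\alpha\in\{0,b,a\}$ gives
\begin{equation}\label{eq:two}
g(\mu,V)=\bar\rho b+(\lambda-\rho)_+(a-b).
\end{equation}
Let $G_h$ be the value of $s_+$, which does not depend on the policy. Then $G_{2N+1}=\sum_{j=0}^{H-2N-1}\bar\rho^{\,j}$, and $G_h=\bar\rho G_{h+1}$ for $h\le2N$. We have $\bar\rho^{1/\rho}\ge1/4$. So the first $\lceil L/2\rceil$ terms of the sum are each at least $1/2$, and $\bar\rho^{2N}\ge1/4$. Hence $G_1\ge L/16$.

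Say that a value $G_h(1-y)$ at step $h$ has \emph{deficit} $y$. The hub has deficit $1$ at step $2N+1$. Suppose that it has deficit $y\in(0,1]$ at step $2t+1$. By \eqref{eq:two}, at step $2t$ factor $(j,l)$ has deficit $y(1-(\xi_{t,j,l})_+)$, and factor $+$ has deficit $0$. For every $j\ge0$, it follows that $x_j$ has deficit $y(1-\eta_{t,j})$ and $x_j'$ has deficit $y(\frac12-\eta_{t,j})$.

Apply \eqref{eq:two} once more. Action $j$ at the hub in step $2t-1$ has deficit $y(\kappa-\eta_{t,j})$, where
\[
\kappa=1-\frac{(q-\rho)_+}{2\bar\rho}\in[1-q/2,1].
\]
This identifies the action of zero gap, and it shows that
\[
V_1^\pi(o)=G_1\Big(1-\prod_{t=1}^N(\kappa-\eta_t^\pi)\Big).
\]
Replace the terms of the product by their optimal values one at a time. This gives
\[
V_1^\star(o)-V_1^\pi(o)\ge G_1(\kappa-2\varepsilon)^{N-1}\sum_t\Big(\max_j\eta_{t,j}-\eta^\pi_t\Big).
\]
Finally, $(\kappa-2\varepsilon)^{N-1}\ge1-\frac L4\cdot\frac3{4L}\ge\frac34$, and $s_1=o$ with probability $1/2$.
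\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (i).}
In $M_0$ the optimal policy takes action $0$ in every stage. It meets only one-hot features, so $C^\star=\Gamma^\star=1$. In $M_{t,j}$ it meets only one-hot features at every step other than $2t$.

At step $2t$ it is in $s_+$, $x_j$ or $x_j'$, with probabilities $u$, $(1-u)(1-q)$ and $(1-u)q$, for some $u\in[1/2,1)$. The three features are linearly independent and use three coordinates, so the range condition holds. Let $y=S_{2t}^\dagger D_{2t}\varsigma$, and let $f_+,f,f'$ be the values of $\phi^\top y$ in the three states. The coordinates $(j,2)$, $(j,1)$ and $+$ of the equation $S_{2t}y=D_{2t}\varsigma$ read
\[
f=\pm1,\qquad(1-q)f+qf'=\pm1,\qquad uf_++\tfrac{(1-u)q}2f'=\pm\Big(u+\tfrac{(1-u)q}2\Big).
\]
Hence $|f'|\le(2-q)/q$ and $|f_+|\le2$. The entries of $y$ on the three coordinates are $y_+=f_+$, $y_{(j,1)}=2f'-f_+$ and $y_{(j,2)}=2f-y_{(j,1)}$, and its other entries vanish. So $\|y\|_\infty\le2+4/q\le6/q=CL/2$. We conclude that $\Gamma^\star\le CL$ and $C^\star\le1+CL/(2\Hb)\le C$.

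\paragraph{Part (ii).}
Let $T_{t,j}=\sum_{k\le K}\pi^k_{2t-1}(j|o)\in[0,K]$. By Lemma~\ref{lem:bandit} and the hypothesis,
\[
\frac{L\varepsilon}{64}\sum_{t\in[N]}\sum_{j\in[J]}\E_{M_0}[T_{t,j}]\le B.
\]
Also $\sum_{j\in[J]}T_{t,j}\le K$ for each $t$. So the pair $(t,j)$ with the smallest expectation satisfies
\[
\E_{M_0}[T_{t,j}]\le\min\Big\{\frac{64B}{L\varepsilon NJ},\ \frac K2\Big\}.
\]

Compare $M_0$ with $M_{t,j}$. The hub cannot be reached at step $2t$, and the two changes cancel in the transition from $x_j$. Among reachable transitions, only the one from $x_j'$ at step $2t$ differs. It leads to $s_+$ with probability $\lambda=(1+\rho)/2$ in $M_0$, and with probability $\lambda'=\lambda+2\bar\rho\varepsilon$ in $M_{t,j}$. Since $\lambda'\ge1/2$ and $1-\lambda'\ge\bar\rho/4$, the relative entropy of this transition is at most
\[
\frac{(\lambda-\lambda')^2}{\lambda'(1-\lambda')}\le32\varepsilon^2 .
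\]
In episode $k$ the transition occurs with conditional probability at most $q\,\pi^k_{2t-1}(j|o)$. By the chain rule, the laws of the whole interaction, including the learner's randomness, satisfy
\[
\mathrm{KL}(M_0\|M_{t,j})\le32\varepsilon^2q\,\E_{M_0}[T_{t,j}]\le\frac{2^{11}q\varepsilon B}{LNJ}\le\frac18 .
\]
Pinsker's inequality gives $\E_{M_{t,j}}[T_{t,j}]\le K/2+K/4$. In stage $t$ of $M_{t,j}$, every action other than $j$ loses at least $\varepsilon$ in payoff. Lemma~\ref{lem:bandit} therefore yields
\[
\E_{M_{t,j}}[\Ave(K)]\ge\frac{L\varepsilon}{256}=\Omega\Big(\min\Big\{\rho L,\ \frac{dL^4C}B\Big\}\Big).
\]

For the final statement take $B=L^2\sqrt{dCK}$. Either the algorithm has expected average suboptimality above $B/K=L^2\sqrt{dC/K}$ on $M_0$, or part (ii) applies with $dL^4C/B=L^2\sqrt{dC/K}$.\qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:chernoff}
Let $(X_t)$ be an adapted sequence, let $\E_{t-1}$ denote conditional expectation given the past, and let $\delta'\in(0,1)$. Each bound below holds for all partial sums with probability at least $1-\delta'$.
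\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item If $X_t\in[0,1]$, then $\sum X_t\le2\sum\E_{t-1}X_t+\log(1/\delta')$ and $\sum\E_{t-1}X_t\le2\sum X_t+2\log(1/\delta')$.
\item If $|X_t|\le1$ and $\E_{t-1}X_t=0$, then $\sum X_t\le\sum\E_{t-1}X_t^2+\log(1/\delta')$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. On $[-1,1]$ we have $e^x\le1+x+x^2$. Apply Ville's inequality to the three resulting exponential supermartingales.
\end{proof}

\begin{lemma}[{\citealp[Lemmas 11 and 12]{abbasi}}]\label{lem:ell}
If $M_1\succ0$ and $M_{t+1}=M_t+x_tx_t^\top$, then
\[
\sum_{t\le n}\min\{1,\|x_t\|^2_{M_t^{-1}}\}\le2\log\frac{\det M_{n+1}}{\det M_1}.
\]
If $M\succeq M'\succ0$, then $\|x\|^2_{M'^{-1}}\le\frac{\det M}{\det M'}\|x\|^2_{M^{-1}}$ for all $x$.
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
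Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Blanchet et~al.(2023)]{blanchet}
J.~Blanchet, M.~Lu, T.~Zhang and H.~Zhong. Double pessimism is provably efficient for distributionally robust offline reinforcement learning: Generic algorithm and robust partial coverage. arXiv:2305.09659, 2023.

\bibitem[Foster et~al.(2021)]{foster}
D.~J. Foster, S.~M. Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Ghosh et~al.(2025)]{ghosh}
D.~Ghosh, G.~K. Atia and Y.~Wang. Online robust reinforcement learning with general function approximation. arXiv:2512.18957, 2025.

\bibitem[Gu et~al.(2025)]{gu}
J.~Gu, Y.~He, Z.~Liu and P.~Xu. Policy regularized distributionally robust Markov decision processes with linear function approximation. arXiv:2510.14246, 2025.

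\bibitem[He et~al.(2022)]{he22}
J.~He, D.~Zhou, T.~Zhang and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.

\bibitem[He et~al.(2023)]{he23}
J.~He, H.~Zhao, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.

\bibitem[He et~al.(2025)]{he25}
Y.~He, Z.~Liu, W.~Wang and P.~Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. arXiv:2511.05396, 2025.

\bibitem[Iyengar(2005)]{iyengar}
G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30:257--280, 2005.

\bibitem[Kirschner et~al.(2020)]{kirschner}
J.~Kirschner, T.~Lattimore and A.~Krause. Information directed sampling for linear partial monitoring. arXiv:2002.11182, 2020.

\bibitem[Lattimore(2015)]{lattimore}
T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.

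\bibitem[Liu et~al.(2024)]{source}
Z.~Liu, W.~Wang and P.~Xu. Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521, 2024.

\bibitem[Liu and Xu(2024a)]{liuxu_a}
Z.~Liu and P.~Xu. Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. arXiv:2402.15399, 2024.

\bibitem[Liu and Xu(2024b)]{liuxu_b}
Z.~Liu and P.~Xu. Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621, 2024.

\bibitem[Lu et~al.(2024)]{lu}
M.~Lu, H.~Zhong, T.~Zhang and J.~Blanchet. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithm. arXiv:2404.03578, 2024.

\bibitem[Ma et~al.(2022)]{ma}
X.~Ma, Z.~Liang, L.~Xia, J.~Zhang, J.~Blanchet, M.~Liu, Q.~Zhao and Z.~Zhou. Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620, 2022.

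\bibitem[Nesterov(1998)]{nesterov}
Y.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9:141--160, 1998.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim}
A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53:780--798, 2005.

\bibitem[Russo and Van~Roy(2014)]{russo}
D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. \emph{NeurIPS}, 2014.

\bibitem[Shi et~al.(2023)]{shi}
L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.

\bibitem[Wagenmaker et~al.(2022)]{wagenmaker}
A.~Wagenmaker, Y.~Chen, M.~Simchowitz, S.~Du and K.~Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. \emph{ICML}, 2022.

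\bibitem[Wang et~al.(2024)]{wang}
H.~Wang, L.~Shi and Y.~Chi. Sample complexity of offline distributionally robust linear Markov decision processes. arXiv:2403.12946, 2024.

\bibitem[Xiong et~al.(2023)]{xiong}
W.~Xiong, H.~Zhong, C.~Shi, C.~Shen, L.~Wang and T.~Zhang. Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. \emph{ICLR}, 2023.

\bibitem[Zanette et~al.(2021)]{zanette}
A.~Zanette, K.~Dong, J.~Lee and E.~Brunskill. Design of experiments for stochastic contextual linear bandits. arXiv:2107.09912, 2021.

\bibitem[Zhang et~al.(2020)]{zhang20}
Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.

\bibitem[Zhang et~al.(2021)]{zhang21}
Z.~Zhang, X.~Ji and Y.~Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057, 2021.

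\bibitem[Zheng and Lin(2025)]{zheng}
Z.~Zheng and Y.~Lin. Distributionally robust online Markov game with linear function approximation. arXiv:2511.07831, 2025.

\end{thebibliography}
\end{document}
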